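\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\M{{\mathcal{M}}}
\def\argmin{\mathop{\rm arg\,min}}
\def\Alg{{\sf ManPPA}_{\sf rw}}

\begin{document}

\begin{center}
{\large\bf A short proof of finite convergence for the reweighted manifold proximal point algorithm}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent
{\bf Abstract:} Yu, Zeng and Pong proved that the manifold proximal point algorithm (ManPPA) for minimizing $\|Y^Tx\|_1$ over the unit sphere converges linearly if the optimal value is positive, and finitely if its limit belongs to a set of weak sharp minima. Chen, Pan and Qi recently obtained finite convergence with neither assumption. Both works rely on Kurdyka-{\L}ojasiewicz (KL) exponents. We give a direct proof of finite convergence, which consists of one elementary inequality applied twice. It also covers the reweighted algorithm of Yu, Zeng and Pong, for every concave penalty in their class, every stepsize and every initial point. The same inequality shows that the objective has KL exponent $0$ on the whole sphere.\par}

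\noindent\hrulefill

\section{Introduction}

A standard way to look for a sparse nonzero vector in the row space of a matrix $Y\in\R^{n\times p}$ is to solve
\begin{equation}\label{P1}
\min_{x\in\R^n}\ \|Y^Tx\|_1\quad {\rm s.t.}\quad x\in\M:=\{w\in\R^n:\ \|w\|=1\}.
\end{equation}
This model is used in dictionary learning and robust subspace recovery; see \cite{CDMS,QSW,TV}. Chen, Deng, Ma and So \cite{CDMS} proposed the manifold proximal point algorithm (ManPPA) for it. They showed that, for small stepsizes, the distance to a set of weak sharp minima converges locally quadratically.

Yu, Zeng and Pong \cite{YZP} considered the more general model
\begin{equation}\label{P}
\min_{x\in\R^n}\ f(x):=\sum_{i=1}^p\phi(|[Y^Tx]_i|)\quad {\rm s.t.}\quad x\in\M.
\end{equation}
We keep their assumptions throughout: $\phi:\R_+\to\R_+$ is continuous and concave, vanishes at $0$, is differentiable on $(0,\infty)$, and has a finite limit $\ell:=\lim_{s\downarrow0}\phi'(s)$. The SCAD, MCP and log penalties are examples. Their algorithm $\Alg$ combines ManPPA with $\ell_1$ reweighting \cite{CWB}, and is ManPPA with constant stepsize when $\phi(s)=s$. For stepsizes below $2/(\ell\sqrt p\|Y\|_2)$, they proved that the iterates converge if a suitable potential function has the Kurdyka-{\L}ojasiewicz (KL) property \cite[Theorems~3.3 and~3.8]{YZP}. Their main result \cite[Theorems~4.4 and~4.8]{YZP} states that, for such stepsizes and $\phi(s)=s$,
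\begin{enumerate}[(a)]
\item the iterates converge linearly to a stationary point if the optimal value of \eqref{P1} is positive;
\item the iterates converge finitely if their limit belongs to a set of weak sharp minima.
\end{enumerate}
The proofs combine descent and subgradient estimates with the KL framework of \cite{ABRS,ABS}. For (a), the KL exponent $1/2$ is computed from the calculus rules in \cite{LP,ZYP}. For (b), the exponent $0$ is derived from a uniform version of prox-regularity.

The work closest to ours is that of Chen, Pan and Qi \cite{CPQ}. They study piecewise linear-quadratic functions on the sphere by dividing the space into sign cells and proving a projection identity for limiting subgradients. Among their results is the KL exponent $0$ for nonnegative functions that are linear on each of finitely many polyhedral cones \cite[Proposition~3.3]{CPQ}. From it they deduce that ManPPA converges finitely, for every stepsize, when it is applied to the support function of a polytope containing the origin \cite[Corollary~3.4]{CPQ}. Unconditional finite convergence for \eqref{P1}, and the exponent $0$ for that problem, are therefore due to them. There is also an older finite convergence result for \eqref{P1}, which concerns the linear programming recursion of Sp\"ath and Watson \cite{SW}; see \cite[Proposition~16]{TV}.

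Here we prove finite convergence directly. We show that the $k$th step $d^k$, taken with stepsize $t$, satisfies
\[
f(w)\le f(x^k)-\langle d^k,w\rangle/t
\]
for every unit vector $w$ such that $Y^Tw$ and $Y^Tx^{k+1}$ have the same signs. The choice $w=x^{k+1}$ gives descent. The choice $w=x^j$, where the sign pattern of $Y^Tx^j$ recurs infinitely often, shows that the algorithm has already stopped at $x^j$. The argument uses no KL inequality, no estimate of subgradients at the new iterate, and no accumulation points. It gives (a) and (b) without their hypotheses, and it works for every $\phi$ in \eqref{P}. To our knowledge, finite convergence for nonlinear $\phi$ is new.

Section~\ref{sec2} fixes notation and recalls the algorithm. Section~\ref{sec3} contains the proof. In Section~\ref{sec4} we read off the convergence theorems of \cite{YZP}, and use the same inequality to find the KL exponent of the objective.

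\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm. The absolute value $|y|$ and the product $y\circ z$ of vectors are taken entrywise. For $x\in\M$, let $P_x:=I-xx^T$ be the orthogonal projection onto $x^\perp$. Let $\delta_\M$ equal $0$ on $\M$ and $\infty$ elsewhere, and put $F:=f+\delta_\M$. The symbol $\partial$ denotes the limiting subdifferential \cite[Definition~8.3]{RW}, which is the usual subdifferential for convex functions. As in \cite{YZP}, a point $x$ is \emph{stationary} for \eqref{P} if $0\in\partial F(x)$.

The right derivative $\phi'_+$ is continuous on $\R_+$, with $\phi'_+(0)=\ell$. By concavity,
\begin{equation}\label{tangent}
\phi(b)-\phi(a)\le\phi'_+(a)(b-a)\qquad\forall a,b\ge0.
\end{equation}
Since $\phi\ge0$, letting $b\to\infty$ shows that $\phi'_+\ge0$. For $x\in\R^n$, define the weights $u(x)\in\R^p_+$ and the set $S(x)$ by
\[
u_i(x):=\phi'_+(|[Y^Tx]_i|),\qquad
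S(x):=\{\xi\in[-1,1]^p:\ \xi\circ Y^Tx=|Y^Tx|\}.
\]
The set $S(x)$ is the subdifferential of $\|\cdot\|_1$ at $Y^Tx$, and it depends only on the signs of the entries of $Y^Tx$. Hence $S$ takes at most $3^p$ values, and $S(\tau x)=S(x)$ for $\tau>0$.

We use two textbook rules. Let $h:\R^n\to\R$ be convex.
\begin{enumerate}
\item[(R1)] If $d$ minimizes $h$ over a linear subspace, then some element of $\partial h(d)$ is orthogonal to that subspace. If $h=\langle u,|Y^T\cdot|\rangle$ with $u\in\R^p_+$, then $\partial h(x)=\{Y(u\circ\xi):\xi\in S(x)\}$. See \cite[Theorems~27.4, 23.8 and~23.9]{Ro}.
\item[(R2)] If $q$ is continuously differentiable and $x\in\M$, then $\partial(h+q+\delta_\M)(x)=\partial h(x)+\nabla q(x)+\R x$. See \cite[Example~6.8, Exercise~8.8(c) and Corollary~10.9]{RW}.
\end{enumerate}

The next formula is \cite[Lemma~2.7]{YZP}, and we include a proof. In Section~\ref{sec3} it serves only to identify the final iterate as a stationary point.

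\begin{lemma}\label{subdiff}
For $x\in\M$, we have $\partial F(x)=\{Y(u(x)\circ\xi)+\lambda x:\ \xi\in S(x),\ \lambda\in\R\}$.
\end{lemma}
\begin{proof}
The function $r(s):=\phi(|s|)-\ell|s|$ has the continuous derivative $r'(s)=(\phi'_+(|s|)-\ell)\,{\rm sgn}(s)$ on $\R$. Apply (R2) with $h=\ell\|Y^T\cdot\|_1$ and $q=\sum_i r([Y^T\cdot]_i)$, and note that $\ell\xi_i+r'([Y^Tx]_i)=u_i(x)\xi_i$ for all $\xi\in S(x)$ and all $i$.
\end{proof}

The following notion is needed only in Section~\ref{sec42}. It is \cite[Definition~2.1]{YZP} for a desingularizing function proportional to $\nu^{1-\alpha}$.

\begin{definition}[KL exponent]\label{defKL}
The function $F$ has \emph{KL exponent} $\alpha\in[0,1)$ at $\bar x\in\M$ if there are $c,\eta>0$ such that ${\rm dist}(0,\partial F(x))\ge c\,(F(x)-F(\bar x))^\alpha$ for all $x$ near $\bar x$ with $F(\bar x)<F(x)<F(\bar x)+\eta$.
\end{definition}

Algorithm~\ref{alg} is the method of \cite{YZP}, with the upper bound on $t$ removed. Its subproblem is strongly convex and $\|x^k+d^k\|^2=1+\|d^k\|^2$, so the iterates are well defined.

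\begin{algorithm}[ht]
\caption{$\Alg$ for \eqref{P}}\label{alg}
Given $x^0\in\M$ and $t>0$, compute for $k=0,1,2,\ldots$
\begin{align}
d^k&=\argmin_{d\perp x^k}\Big\{\langle u(x^k),|Y^T(x^k+d)|\rangle+\frac1{2t}\|d\|^2\Big\},\label{subp}\\
x^{k+1}&=\frac{x^k+d^k}{\|x^k+d^k\|}.\notag
\end{align}
\end{algorithm}

\section{Finite convergence of $\Alg$ without KL property}\label{sec3}

The proof rests on the following inequality. Note that the weights are taken at one point and the signs at another.

\begin{lemma}\label{key}
Let $x,w\in\M$, $\xi\in S(w)$ and $g=Y(u(x)\circ\xi)$. Then
\[
f(w)\le f(x)+\langle P_xg,w\rangle.
\]
\end{lemma}
\begin{proof}
Since $\xi\in S(w)$ and $u(x)\ge0$, we have $\langle g,w\rangle=\langle u(x),|Y^Tw|\rangle$ and $|\langle g,x\rangle|\le\langle u(x),|Y^Tx|\rangle$. Using \eqref{tangent} and then $|\langle x,w\rangle|\le1$, we obtain
\[
f(w)-f(x)\le\langle g,w\rangle-|\langle g,x\rangle|\le\langle g,w\rangle-\langle g,x\rangle\langle x,w\rangle=\langle P_xg,w\rangle.\qedhere
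\]
\end{proof}

\begin{theorem}[Finite convergence of $\Alg$]\label{main}
Let $\{x^k\}$ be generated by $\Alg$ from any $x^0\in\M$ with any $t>0$. Then there is an index $j$ such that $x^k=x^j$ for all $k\ge j$, and $x^j$ is a stationary point of \eqref{P}.
\end{theorem}
\begin{proof}
By (R1) applied to \eqref{subp}, there is $\xi^k\in S(x^k+d^k)=S(x^{k+1})$ with
\begin{equation}\label{opt}
P_{x^k}Y(u(x^k)\circ\xi^k)=-d^k/t.
\end{equation}
Lemma~\ref{key} with $x=x^k$ therefore gives
\begin{equation}\label{star}
f(w)\le f(x^k)-\langle d^k,w\rangle/t\qquad\text{for all $w\in\M$ with }S(w)=S(x^{k+1}).
\end{equation}

First take $w=x^{k+1}$. Since $d^k\perp x^k$, we get
\begin{equation}\label{descent}
f(x^{k+1})\le f(x^k)-\frac{\|d^k\|^2}{t\sqrt{1+\|d^k\|^2}}.
\end{equation}
As $f\ge0$, it follows that $f(x^k)$ decreases to a limit $f^*$ and that $d^k\to0$.

Next, since $S$ takes finitely many values, there is $j$ such that $S(x^{k+1})=S(x^j)$ for infinitely many $k$. Take $w=x^j$ in \eqref{star} and let $k\to\infty$ along these indices. This gives $f(x^j)\le f^*$, so $f(x^k)=f^*$ for all $k\ge j$. By \eqref{descent}, $d^k=0$ and hence $x^k=x^j$ for all $k\ge j$.

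Finally, $\xi^j\in S(x^j)$, and \eqref{opt} says that $Y(u(x^j)\circ\xi^j)$ is a multiple of $x^j$. Thus $0\in\partial F(x^j)$ by Lemma~\ref{subdiff}.
\end{proof}

\begin{remark}[Support functions]
The argument also gives the finite convergence result of \cite{CPQ} in its full generality. Let $h(x)=\max_{g\in C}\langle g,x\rangle$ for a polytope $C\ni0$, and replace the first term in \eqref{subp} by $h(x^k+d)$. The set $\partial h(x)=\{g\in C:\langle g,x\rangle=h(x)\}$ is one of the finitely many faces of $C$, and positive scaling of $x$ does not change it. By (R1), there is $\mu\in\R$ with $g:=\mu x^k-d^k/t\in\partial h(x^{k+1})$. Pairing $g$ with $x^k+d^k$ and with $x^k$ gives
\[
0\le h(x^k+d^k)+\|d^k\|^2/t=\mu\le h(x^k).
\]
Hence $h(w)=\langle g,w\rangle\le h(x^k)-\langle d^k,w\rangle/t$ for all $w\in\M$ with $\partial h(w)=\partial h(x^{k+1})$. This is \eqref{star} with $(h,\partial h)$ in place of $(f,S)$. The rest of the proof is the same, with (R2) in place of Lemma~\ref{subdiff}.
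\end{remark}

\section{Consequences for convergence rate and KL exponents}\label{sec4}

\subsection{Convergence rate of $\Alg$}

The next corollary contains statements (a) and (b) of the introduction, and also the global convergence results \cite[Theorems~3.3 and~3.8]{YZP}. It assumes nothing about the optimal value, weak sharp minima, the KL property or the Lipschitz continuity of $\phi'_+$.

\begin{corollary}[Linear and finite convergence]
For every $\phi$ as in \eqref{P}, in particular for $\phi(s)=s$, and every $t>0$, the sequence $\{x^k\}$ generated by $\Alg$ converges finitely to a stationary point $x^*$. For each $\rho\in(0,1)$ there is $C>0$ such that $\|x^k-x^*\|\le C\rho^k$ for all $k\ge0$.
\end{corollary}
\begin{proof}
With $j$ as in Theorem~\ref{main}, take $x^*=x^j$ and $C=2\rho^{-j}$.
\end{proof}

\begin{remark}
The number of steps cannot be bounded independently of $x^0$. Take $n=2$, $Y=e_1$ and $\phi(s)=s$, so that $f(x)=|x_1|$ and the stationary points are $\pm e_1$ and $\pm e_2$. By \eqref{opt}, $\|d^k\|\le t|x^k_2|$, and so $|x_2^{k+1}|\le(1+t)|x_2^k|$. If $x_2^0=\epsilon\in(0,1)$, then $f(x^0)<1$ and the sequence must stop at $\pm e_2$. This takes at least $\log(1/\epsilon)/\log(1+t)$ steps.
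\end{remark}

\subsection{KL exponent of $F$ for general $\phi$}\label{sec42}

KL exponents were not used above, but they follow from Lemma~\ref{key} as well. The next theorem contains the exponents $1/2$ and $0$ of \cite[Theorems~4.3 and~4.7]{YZP}. For $\phi(s)=s$, the exponent $0$ on all of $\M$ is a case of \cite[Proposition~3.3]{CPQ}.

\begin{theorem}[KL exponent $0$]
For every $\bar x\in\M$ there is $\eta\in(0,1)$ such that
\[
{\rm dist}(0,\partial F(x))\ge\eta\qquad\text{whenever }F(\bar x)<F(x)<F(\bar x)+\eta.
\]
Consequently, $F$ has every KL exponent $\alpha\in[0,1)$ at every point of $\M$.
\end{theorem}
\begin{proof}
For $x\in\M$, let $m(x):=\sup\{f(w):\ w\in\M,\ S(w)=S(x)\}$. By Lemma~\ref{subdiff}, each $\zeta\in\partial F(x)$ satisfies $P_x\zeta=P_xY(u(x)\circ\xi)$ for some $\xi\in S(x)$. Lemma~\ref{key} then gives $f(w)\le f(x)+\|\zeta\|$ for all $w\in\M$ with $S(w)=S(x)$. Hence
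\begin{equation}\label{gap}
f(x)\le m(x)\le f(x)+{\rm dist}(0,\partial F(x)).
\end{equation}
Since $m$ takes finitely many values, we can choose $\eta\in(0,1)$ so that none of them lies in $(f(\bar x),f(\bar x)+2\eta)$. Suppose that $F(\bar x)<F(x)<F(\bar x)+\eta$. Then $x\in\M$ and $m(x)>f(\bar x)$, so $m(x)\ge f(\bar x)+2\eta$. By \eqref{gap}, ${\rm dist}(0,\partial F(x))\ge\eta$. As $(F(x)-F(\bar x))^\alpha\le1$, Definition~\ref{defKL} holds with $c=\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka-{\L}ojasiewicz inequality, \emph{Math. Oper. Res.} 35 (2010), 438--457.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, \emph{Math. Program.} 137 (2013), 91--129.

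\bibitem{CWB} E. J. Cand\`es, M. B. Wakin and S. P. Boyd, Enhancing sparsity by reweighted $\ell_1$ minimization, \emph{J. Fourier Anal. Appl.} 14 (2008), 877--905.

\bibitem{CDMS} S. Chen, Z. Deng, S. Ma and A. M.-C. So, Manifold proximal point algorithms for dual principal component pursuit and orthogonal dictionary learning, \emph{IEEE Trans. Signal Process.} 69 (2021), 4759--4773; arXiv:2005.02356.

\bibitem{CPQ} Y. Chen, S. Pan and A. Qi, Explicit KL exponents for PLQ functions on the sphere, arXiv:2611.32392 (2026).

\bibitem{LP} G. Li and T. K. Pong, Calculus of the exponent of Kurdyka-{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods, \emph{Found. Comput. Math.} 18 (2018), 1199--1232.

\bibitem{QSW} Q. Qu, J. Sun and J. Wright, Finding a sparse vector in a subspace: linear sparsity using alternating directions, \emph{Advances in Neural Information Processing Systems} 27 (2014).

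\bibitem{Ro} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{SW} H. Sp\"ath and G. A. Watson, On orthogonal linear $\ell_1$ approximation, \emph{Numer. Math.} 51 (1987), 531--543.

\bibitem{TV} M. C. Tsakiris and R. Vidal, Dual principal component pursuit, \emph{J. Mach. Learn. Res.} 19 (2018); arXiv:1510.04390.

\bibitem{YZP} P. Yu, L. Zeng and T. K. Pong, Convergence analysis for a variant of manifold proximal point algorithm based on Kurdyka-{\L}ojasiewicz property, arXiv:2502.06183 (2025).

\bibitem{ZYP} L. Zeng, P. Yu and T. K. Pong, Analysis and algorithms for some compressed sensing models based on L1/L2 minimization, \emph{SIAM J. Optim.} 31 (2021), 1576--1603.

\end{thebibliography}

\end{document}
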